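# Beyond Burnashev: The reliability function of quantum channels with quantum feedback and inconclusive outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal exponent of undetected errors for classical communication over any finite-dimensional quantum channel, assuming unlimited noiseless quantum feedback and a vanishing probability of inconclusive decoding. At every rate $R$ strictly between zero and the entanglement-assisted capacity $C_E$, the exponent is $K(1-R/C_E)$. If the Choi operator is singular after restriction to the output support, undetected errors can be eliminated. Otherwise $K$ is finite, and we give a variational formula for it that involves a single copy of the channel. The formula optimises over matrix polynomials of unbounded degree, and it implies that $K$ is computable. The exponent is unchanged if the probability of a conclusive outcome is only bounded away from zero, and it is also the reliability function of variable-length codes. For two distinct non-orthogonal qubit signals with weak depolarising noise, $K$ strictly exceeds the relative entropy between the signals.

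## I. Introduction

A receiver who may decline to answer can be much more reliable than one who must guess. Ji and Regula [1] quantified this for the discrimination of two quantum states. They showed that a vanishing probability of abstention makes both relative-entropy exponents attainable together, and they proposed channels as a next step.

We ask how much the same concession buys in communication. For a classical channel $W$ with capacity $C$ and classical feedback, the answer is Burnashev's exponent [2,3,4],

$$E(R)=\max_{x,x'}D(W_x\|W_{x'})\,\Big(1-\frac RC\Big).\tag{1}$$

This is one of the few reliability functions known at all rates.

Here we solve the corresponding problem for **every finite-dimensional quantum channel with quantum feedback**. The exponent is still linear in the rate, but its coefficient need not be a relative entropy between channel outputs. Finding that coefficient is the main task. Operationally, it is an optimum over interactive protocols with arbitrarily many rounds and arbitrarily large memories. We reduce it to a variational problem on a matrix space of fixed dimension.

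### A. Prior works

Quantum feedback achieves $C_E$ and no more [5,6], with a strong converse [7]. For fixed-length codes without abstention, the reliability function of classical-quantum channels is known above the critical rate [8], and there are exact results for the erasure channel with classical feedback [9]. The entanglement-assisted random-coding exponent can be superadditive [10]. Communication with unrestricted postselection was solved in [11]. We know of no published counterpart of (1) for general quantum channels.

Our reduction to a one-bit problem adapts the scheme of Yamamoto and Itoh [4] and the converse of Berlin et al. [12]. That problem differs from channel discrimination [13] because the sender knows the bit and can act differently in the two cases. Our protocol exploits interference in an unevenly entangled state, as Hardy's paradox does [14].

The analytic tools are Poletsky's disc formula [15], peak sections [16,17], and holomorphic functional calculus [18]. Lemma S4 follows Finski's principle that submultiplicative norms on polynomials are asymptotically supremum norms [19]. Norms built from circle averages were recently used to constrain quantum tests in [20].

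### B. Structure of the paper

Section II gives the setting and the results. Section III explains the one-bit problem behind them. All proofs are in the Appendix.

## II. Communication with inconclusive outcomes

### A. Setting

All systems are finite-dimensional, logarithms are natural, and tensor factors of the identity are often omitted. Let $\mathcal N$ be a channel from $A$ to $B$, with $B$ restricted to the support of $\mathcal N(I)$. Its Choi operator is $J=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$. For a state $\xi$ on $A$, put

$$v_\xi=\xi^{1/2}J^{1/2},\qquad \rho_\xi=v_\xi v_\xi^\dagger,\qquad h_\xi=S(\rho_\xi)-S(\xi),$$

where $S$ is the von Neumann entropy. Then $C_E=\max_\xi I(A:B)_{\rho_\xi}$. We assume throughout that $C_E>0$.

A code of length $n$ and rate $R$ sends one of at least $e^{nR}$ equiprobable messages. Alice and Bob start with an arbitrary shared state independent of the message. After every channel use, Bob may send Alice any quantum system without noise. At the end he either names a message or abstains.

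Let $\pi_n$ be the probability that he names a message, and let $\bar\varepsilon_n$ be the error probability conditioned on this event. The *reliability function* $E(R)$ is the supremum of $\liminf_n-\frac1n\log\bar\varepsilon_n$ over sequences of codes with $\pi_n\to1$.

In a *variable-length code*, Bob decides when to stop and always names a message. There $n$ bounds the expected number of channel uses.

### B. The reliability function

Call a continuous function $\phi$ on a finite-dimensional complex vector space a *gauge* if $\phi(zx)=|z|^2\phi(x)$ and $\phi(x)>0$ for $x\neq0$. Its *envelope* is

$$\widehat\phi(x)=\inf_{f(0)=x}\exp\int_0^{2\pi}\log\phi\big(f(e^{it})\big)\,\frac{dt}{2\pi},$$

where $f$ ranges over polynomials in one variable with values in that space.

Suppose that $J>0$, and let $\mathcal U$ be the set of positive definite Choi operators of channels from $A$ to $B$. Let $\lambda>0$, let $g$ be an operator on $AB$, and let $x=(x_j)$ be a tuple of $d_A^2$ such operators. Define

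$$
\begin{aligned}
p_\lambda(x)&=\inf_{U\in\,\mathcal U\cup\{\lambda J\}}\ \sum_j\operatorname{Tr}x_j^\dagger U^{-1}x_j,\\
q_\lambda(g)&=\max_L\ \widehat p_\lambda(Lg),\\
\kappa_{\lambda,\xi}(g)&=\min\big\{\|g\|_2^2,\ e^{-h_\xi}q_\lambda(g)\big\}.
\end{aligned}
$$

Here $Lg=(L_jg)_j$, and the maximum is over operators $L_j$ on $A$ with $\sum_jL_j^\dagger L_j=I$.

The constant polynomial shows that $\widehat\kappa_{\lambda,\xi}(v_\xi)\le1$. Call $\lambda$ *feasible* if equality holds for some $\xi$, and set

$$\boxed{\,K(\mathcal N)=\sup\big\{\log\lambda:\ \widehat\kappa_{\lambda,\xi}(v_\xi)=1\text{ for some state }\xi\big\}.\,}\tag{2}$$

**Theorem 1.** *Let $\mathcal N$ be a finite-dimensional channel used with unlimited quantum feedback, and let $0<R<C_E$. If $J>0$, then $0<K(\mathcal N)<\infty$ and*

$$E(R)=K(\mathcal N)\Big(1-\frac R{C_E}\Big).$$

*The optimal exponent is the same if one requires only $\liminf_n\pi_n>0$, and the same for variable-length codes.*

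*If $J$ is singular, with $B$ restricted as above, there are codes of rate $R$ with $\pi_n\to1$ and $\bar\varepsilon_n=0$.*

Formula (2) contains no tensor powers and no auxiliary systems of unbounded dimension. The degrees of the polynomials are unbounded, so it is not a closed form. It does, however, supply finite certificates for upper bounds.

**Corollary 2.** *If $J>0$ has computable entries, then $K(\mathcal N)$ can be computed to any prescribed accuracy.*

### C. Beyond Burnashev with two quantum states

Consider a channel that measures a bit $z$ and prepares a state $\rho_z$. Combining (1) with the results of [1] suggests that $K$ should be the larger of $D(\rho_0\|\rho_1)$ and $D(\rho_1\|\rho_0)$. With quantum feedback this already fails for qubits.

**Corollary 3.** *Let $\psi_0,\psi_1$ be distinct non-orthogonal pure qubit states, and let $\rho_z=(1-p)\psi_z+p\psi_z^\perp$. The resulting channel $\mathcal N_p$ satisfies*

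$$\liminf_{p\to0^+}\ \frac{K(\mathcal N_p)}{\max\{D(\rho_0\|\rho_1),D(\rho_1\|\rho_0)\}}>1.$$

## III. Confirming a tentative decision

### A. Setting

An optimal code first sends the message at a rate close to $C_E$. Bob feeds back his guess, and Alice spends the remaining uses telling him whether it is right.

A *confirmation protocol* is a feedback protocol in which Alice holds a bit, yes or no, and Bob accepts or rejects. Let $a$ and $\beta$ be his acceptance probabilities on yes and on no. Let $K_{\rm c}$ be the best exponent of $\beta$ subject to $a\to1$. By independent repetition and the classical Stein lemma, every protocol of length $n$ satisfies

$$K_{\rm c}\ge\tfrac1n\big(a\log\tfrac1\beta-\log2\big).\tag{3}$$

The two propositions below show that $K_{\rm c}=K(\mathcal N)$ when $J>0$.

### B. Achievability from stored coherence

**Proposition 4.** *If $J>0$ and $\lambda$ is feasible, then $K_{\rm c}\ge\log\lambda$.*

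Bob keeps a qubit whose value $1$ means "accept so far". When the answer is no, he shares the unnormalised state $\sqrt\nu\,|00\rangle+|11\rangle$ with Alice, with $\nu$ large. Mixing a little of the first branch into the second changes the false-acceptance amplitude substantially. It has almost no effect when the answer is yes, because the first branch is then absent.

The tests available in this way are described by *blocks*. A block of length $k$ consists of a state $\sigma$ on $A^k$, a contraction $T$ on $(AB)^k$, and a finite decomposition

$$T\sigma^{1/2}=\sum_j\Xi_jL_j,\qquad \sum_jL_j^\dagger L_j\le I,\tag{4}$$

with $\Xi_j$ acting on $(AB)^k$ and $L_j$ on $A^k$. Put $\Theta=\sum_j\Xi_j^\dagger\Xi_j$. The *failure*, *load* and *leak* of the block are

$$\epsilon=1-\|T\sigma^{1/2}(J^{1/2})^{\otimes k}\|_2^2,\qquad \eta=\min\{\operatorname{Tr}X:\Theta\le X\otimes I_{B^k}\},\qquad b=\operatorname{Tr}\Theta J^{\otimes k}.$$

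Running a block multiplies the false-acceptance probability by at most $b$. If $\eta\le\frac12$, the shared state can also be restored exactly, so the block can be repeated. We use complex analysis to construct suitable blocks from any feasible $\lambda$.

### C. Strong converse

**Proposition 5.** *If $J>0$ and $\lambda$ is not feasible, there is $c>0$ such that every confirmation protocol, of any length $n$, with $\beta\le\lambda^{-n}$ has $a\le e^{-cn}$.*

The proof runs many copies of one protocol and removes its interaction one round at a time. It keeps track of two facts together. The false-acceptance probability is small for $\mathcal N$, and it is at most one for every other channel. This explains the set $\mathcal U\cup\{\lambda J\}$ in the formula.

## IV. Discussion

With quantum feedback and vanishing abstention, the rate–reliability trade-off of a finite-dimensional channel is determined by the two single-copy quantities $C_E$ and $K$. Raising the abstention probability to any constant below one gives no further gain.

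We have not bounded the polynomial degree needed in (2), so Corollary 2 makes no claim of efficiency. The protocol also needs ideal operations and exponentially large $\nu$. Limited feedback and exponentially small abstention are not covered by our results.

---

# Appendix

Section S1 collects the known results that we use. Proposition 5 is proved in Section S2, Proposition 4 in Section S3, Theorem 1 in Section S4, and the corollaries in Section S5. We assume $J>0$ unless stated otherwise.

## S1. Notation and tools

An operator on a tensor power is *symmetric* if it is invariant under simultaneous permutations of its row and column factors. We write $\lesssim$ for an inequality up to a factor polynomial in $k$. The polynomial may depend on fixed dimensions and, in Section S2, on a fixed protocol.

**(F1) De Finetti reduction for channels [21].** There is a mixture $\bar U_k$ of powers $U^{\otimes k}$ of Choi operators of channels such that $X\lesssim\bar U_k$ for every symmetric $X\ge0$ with $\operatorname{Tr}_{B^k}X\le I$. (The inequality constraint reduces to equality by adding $(I-\operatorname{Tr}_{B^k}X)\otimes I/d_B^k$.)

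**(F2) Universal state [22].** There is a mixture $\omega>0$ of states $\xi^{\otimes k}$ that commutes with all symmetric operators and satisfies $\tau\lesssim\omega$ for all symmetric states $\tau$.

**(F3) Symmetric tensors.** For $Y\in\mathrm{Sym}^k(\mathbb C^D)$ and a uniformly random unit vector $x$,
$$\|Y\|^2=\dim\mathrm{Sym}^k(\mathbb C^D)\ \mathbb E\,|\langle Y,x^{\otimes k}\rangle|^2.$$
By Schur–Weyl duality and Schur orthogonality, every symmetric square matrix $C$ is a Haar integral $\int c(u)\,u^{\otimes k}du$ over unitaries, with $|c(u)|\lesssim\|C\|_\infty$.

**(F4) Typicality.** For a state $\tau$, the eigenvalues of $\tau^{\otimes k}$ outside $[e^{-k(S(\tau)+\delta)},e^{-k(S(\tau)-\delta)}]$ have total weight $\lesssim e^{-ck}$. By the method of types, $c>0$ depends only on $\delta$ and the dimension.

**(F5) Collision divergence [23].** The quantity $Q(ww^\dagger\|\Sigma)=\|\Sigma^{-1/4}w\|_4^4$ does not increase when a channel is applied to both arguments. A bounded continuous matrix function $G$ on $0\le\operatorname{Re}z\le1$, holomorphic inside, satisfies
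$$\|G(\tfrac12)\|_4^2\le\sup_t\|G(it)\|_\infty\,\sup_t\|G(1+it)\|_2.$$

**(F6) Envelopes.** For a gauge $\phi$, the function $\log\widehat\phi$ is the largest plurisubharmonic (psh) minorant of $\log\phi$ [15]. Polynomial discs suffice by uniform approximation. The polynomial hull of a compact subset of $\mathbb C^D$ equals its psh hull [16, Theorem 4.3.4].

**(F7) Hörmander's estimate [16, Theorem 4.4.2].** Let $\varphi$ be psh on $\mathbb C^D$, and let $\chi$ be smooth with compact support. If the right side below is finite, then $\bar\partial y=\bar\partial\chi$ has a solution with
$$\int|y|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\bar\partial\chi|^2e^{-\varphi}.$$

**(F8) Functional calculus [18].** Let $a_1,\dots,a_D$ generate a commutative unital Banach algebra, and let $\Omega$ be an open neighbourhood of their joint spectrum. There is $C$ such that $\|\Phi(a_1,\dots,a_D)\|\le C\sup_\Omega|\Phi|$ for every polynomial $\Phi$.

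For a gauge $\phi$ and $\delta>0$, uniform continuity on the sphere gives

$$\phi(Ox)\le e^\delta\phi(x)\quad\text{for all }x,\tag{S1}$$

whenever the linear map $O$ is close enough to the identity. This inequality passes to $\widehat\phi$, as does any lower bound by a multiple of $\|x\|^2$. Hence envelopes are gauges.

The infimum over $\mathcal U$ in $p_\lambda$ is finite, convex in $x$, and at least $\|x\|_2^2/d_A$. It follows that $p_\lambda$, $q_\lambda$ and $\kappa_{\lambda,\xi}$ are gauges.

## S2. Strong converse

### A. Removing the interaction

Fix a confirmation protocol of length $n$ with $\beta\le\lambda^{-n}$. Write $y=1$ for yes and $y=0$ for no, and let $M_t$ be Bob's memory just before use $t$.

The joint state of $M_t$ and the channel input is a completely positive linear function of the joint Choi operator of the earlier uses. Contract the input with the $A$ factor of the next Choi operator. This gives a completely positive map $\mathcal V_t^y$ from $(AB)^{t-1}A$ to $M_t$. Bob's states before and after use $t$ are $\mathcal V_t^y(J^{\otimes(t-1)}\otimes I_A)$ and $\mathcal V_t^y(J^{\otimes t})$.

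Let $\mathcal E_t$ be Bob's next operation with the feedback traced out. Since Alice's operations preserve the trace,

$$\mathcal E_t\big(\mathcal V_t^y(X)\big)=\mathcal V_{t+1}^y(X\otimes I_A)\quad\text{for all }X\text{ on }(AB)^t.\tag{S2}$$

By induction, $\mathcal V_t^0(I)=\mathcal V_t^1(I)$. We restrict $M_t$ to the support of this operator.

Now run $k$ independent copies of the protocol, and accept only if all of them accept. There are $N=nk$ channel uses, in $n$ groups of $k$. For an operator $\gamma$ on $(AB)^N$, let $a(\gamma)$ be the acceptance weight on yes when $J^{\otimes N}$ is replaced by $\gamma\gamma^\dagger$. Then $\sqrt{a(\cdot)}$ is a seminorm and $a((J^{1/2})^{\otimes N})=a^k$. Put

$$H_n=\bar U_k^{\otimes n}+\lambda^NJ^{\otimes N}.$$

**Lemma S1.** *There is a completely positive map $\Gamma$ on $A^N$ with $\operatorname{Tr}\Gamma(I)=1$ such that, for every symmetric $\gamma$,*

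$$a(\gamma)^2\lesssim\|\gamma\|_\infty^2\ \operatorname{Tr}\gamma^\dagger\,\Gamma(H_n^{-1})\,\gamma.$$

**Proof.** In this proof, system labels and protocol maps denote their $k$th tensor powers.

Write $\bar U_k^{-1/2}(\lambda J)^{\otimes k}\bar U_k^{-1/2}=\sum_ir_i\Pi_i$ in spectral form. Then

$$H_n^{-1}=\sum_{i_1,\dots,i_n}\frac1{1+r_{i_1}\cdots r_{i_n}}\bigotimes_{t=1}^n\bar U_k^{-1/2}\Pi_{i_t}\bar U_k^{-1/2}.\tag{S3}$$

This is a sum of tensor products of positive symmetric operators, one for each group.

We will construct completely positive maps $\Gamma_t$ on the $A$ factor of group $t$, with $\Gamma_t(I)$ a full-rank state. Given these, define $H_{t-1}^{-1}=\Gamma_t(H_t^{-1})$ and

$$Q_t=Q\big(\mathcal V_t^1(\gamma\gamma^\dagger\otimes I_A)\,\big\|\,\mathcal V_t^0(H_{t-1}\otimes I_A)\big),\qquad Q_t'=Q\big(\mathcal V_t^1(\gamma\gamma^\dagger)\,\big\|\,\mathcal V_t^0(H_t)\big).$$

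Each map acts on the first $t-1$ groups and one $A$ factor. That factor is the added identity in $Q_t$, and it belongs to group $t$ in $Q_t'$.

By (S2) and data processing, $Q_{t+1}\le Q_t'$. Bob's initial state does not depend on $y$, so

$$Q_1=Q(\gamma\gamma^\dagger\|H_0)\le\|\gamma\|_\infty^2\operatorname{Tr}\gamma^\dagger H_0^{-1}\gamma.$$

On no, the acceptance weight of $H_n$ is at most $1+(\lambda^n\beta)^k\le2$. Applying the final measurement gives $Q_n'\ge a(\gamma)^2/2$. It therefore suffices to prove $Q_t'\lesssim Q_t$ and take $\Gamma=\bigotimes_t\Gamma_t$.

*One channel use as a linear map.* Let $P$ denote the earlier groups, $\hat AB$ group $t$, and $W$ the later groups. Choose dilations $V_1:PAF\to M_t$ and $V_0:PA'F'\to M_t$, both $k$th tensor powers, with

$$\mathcal V_t^1(X)=V_1(X\otimes I_F)V_1^\dagger,\qquad \mathcal V_t^0(X)=V_0(X\otimes I_{F'})V_0^\dagger.$$

Let $\Sigma$ and $\Sigma'$ be the second arguments of $Q_t$ and $Q_t'$. Their first arguments are $w_*w_*^\dagger$ and $(\mu w_*)(\mu w_*)^\dagger$, where

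$$w_*=V_1(\gamma\otimes I_{AF}),\qquad \mu w=\sum_i\langle i|_{\hat A}\,w\,|i\rangle_A.$$

Split the column space of $\gamma$ as $CC'$, with $C$ belonging to the earlier groups. The matrix $w_*$ is invariant under simultaneous permutations of the $k$ copies of $M_t$, $C$, $A$ and $F$. Call such matrices *invariant*.

Every invariant matrix is a sum of products $g\otimes h$, where $g:CAF\to M_t$ is symmetric and $h:C'\to\hat ABW$ is arbitrary. On products,

$$\mu(g\otimes h)=(g\otimes I_{BW})(I_{CF}\otimes h).\tag{S4}$$

Let $X_1,\dots,X_D$ be a Hilbert–Schmidt orthonormal basis of the symmetric matrices $CAF\to PA'F'$. The number $D$ is polynomial in $k$. Since $V_0$ is onto, $D$ also bounds the dimension of the space of symmetric matrices $g$. Define

$$\Gamma_t(G)=\frac1D\sum_{i=1}^D\operatorname{Tr}_{CF}\big[X_i^\dagger(G_{A'}\otimes I_{PF'})X_i\big].$$

The operator $\Gamma_t(I)$ has trace one. It has full rank because the $X_i$ span all matrices $X^{\otimes k}$. We claim that every invariant $w$ satisfies

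$$\|\mu w\|_\infty\le D\|w\|_\infty,\qquad \|\Sigma'^{-1/2}\mu w\|_2\le D\|\Sigma^{-1/2}w\|_2.\tag{S5}$$

*First bound.* Take an Auerbach basis $(g_i)$ of the symmetric matrices for the operator norm. The basis vectors and their coordinate functionals have norm one, and such functionals are completely contractive. Thus $w=\sum_ig_i\otimes h_i$ with $\|h_i\|_\infty\le\|w\|_\infty$. Now apply (S4).

*Second bound.* Put $w'=(H_{t-1}\otimes I_{A'F'})V_0^\dagger\Sigma^{-1}w$. Then

$$V_0w'=w,\qquad \|H_{t-1}^{-1/2}w'\|_2=\|\Sigma^{-1/2}w\|_2.$$

Moreover, $w'$ is invariant with $PA'F'$ in place of $M_t$.

By (S3), $H_t^{-1}$ is a sum of terms $G_P\otimes G$, with $G_P\ge0$ invariant under permutations of the copies and $G\ge0$ on $A'BW$. For one such term, expand $G_P^{1/2}w'=\sum_iX_i\otimes h_i$. By Cauchy–Schwarz and (S4),

$$
\begin{aligned}
\|(G_P\otimes G)^{1/2}\mu w'\|_2^2&\le D\sum_i\operatorname{Tr}h_i^\dagger\operatorname{Tr}_{CF}[X_i^\dagger GX_i]\,h_i\\
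&\le D^2\sum_i\operatorname{Tr}h_i^\dagger\Gamma_t(G)h_i=D^2\|(G_P\otimes\Gamma_t(G))^{1/2}w'\|_2^2.
\end{aligned}
$$

Summing the terms gives $\|H_t^{-1/2}\mu w'\|_2\le D\|H_{t-1}^{-1/2}w'\|_2$. Since $\mu w=V_0\mu w'$ and $\Sigma'^{-1/2}V_0H_t^{1/2}$ is a contraction, the second bound follows.

*Interpolation.* Averaging over the permutations contracts both norms on the right of (S5). Hence (S5) holds for all $w$ if $\mu$ is preceded by this average. Call the resulting map $\bar\mu$. Write $\Sigma^{-1/4}w_*=u|Y|$ in polar form, and apply (F5) to

$$z\mapsto\Sigma'^{-z/2}\,\bar\mu\big(\Sigma^{z/2}u|Y|^{2z}\big),$$

with powers taken on the support. The two boundary norms are at most $D$ and $D\|Y\|_4^2$. Therefore $Q_t'\le D^4Q_t$. ∎

### B. Proof of Proposition 5

*Step 1: uniform discs.* Since $\lambda$ is not feasible, for each $\xi$ there is a polynomial $f$ with $f(0)=v_\xi$ such that $\log\kappa_{\lambda,\xi}(f)$ has negative mean on the circle. Majorise this function by a real trigonometric polynomial $\psi$ with mean $-c_\xi<0$.

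Choose a scalar polynomial $\varphi$ with $\varphi(0)=0$ and $2\operatorname{Re}\varphi=-\psi-c_\xi$ on the circle. Then $\kappa_{\lambda,\xi}(e^\varphi f)\le e^{-c_\xi}$ there. Adding the constant $v_{\xi'}-v_\xi$ gives a similar disc for every $\xi'$ near $\xi$.

By compactness, there is $c_0>0$ such that every $\xi$ has an entire function $f$ with $f(0)=v_\xi$ and $\kappa_{\lambda,\xi}(f)\le e^{-c_0}$ on the circle. Split the mean of $f^{\otimes N}$ according to which term attains the minimum in $\kappa_{\lambda,\xi}$. This gives

$$v_\xi^{\otimes N}=Y_0+Y_1,\qquad \|Y_0\|_2\le e^{-c_0N/2},$$

where $Y_1$ is a subprobability mixture of matrices $g^{\otimes N}$ with $q_\lambda(g)\le e^{h_\xi-c_0}$.

*Step 2: truncation.* Take $\omega$ from (F2) on $A^N$. The identity is a mixture of the operators $\omega^{-1}\xi^{\otimes N}$. Since $\sqrt{a(\cdot)}$ is a seminorm, some $\xi$ satisfies

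$$a^k\le a(Gv_\xi^{\otimes N}),\qquad G=\omega^{-1}(\xi^{1/2})^{\otimes N}.$$

Note that $G\omega G\lesssim I$.

Put $\delta=c_0/4$. Let $\Pi_A$ project onto the eigenvalues of $\xi^{\otimes N}$ that are at least $e^{-N(S(\xi)+\delta)}$. Let $\Pi$ project onto the eigenvalues of $Y_1^\dagger Y_1$ that are at most $e^{-N(S(\rho_\xi)-\delta)}$. As $\|Y_1\|_2\le2$, the rank of $I-\Pi$ is at most $4e^{N(S(\rho_\xi)-\delta)}$. Applying (F4) to $\xi$ and to $v_\xi^\dagger v_\xi$ gives

$$\|v_\xi^{\otimes N}-\Pi_AY_1\Pi\|_2^2\lesssim e^{-c_1N},$$

with $c_1>0$ independent of $\xi$ and of the protocol. Write $Gv_\xi^{\otimes N}=\gamma+\gamma'$, where $\gamma=G\Pi_AY_1\Pi$. Both terms are symmetric.

*Step 3: the remainder.* The norm of a positive symmetric operator is attained on a symmetric state. Hence

$$\|\operatorname{Tr}_{B^N}\gamma'\gamma'^\dagger\|_\infty\lesssim\|\omega^{1/2}\gamma'\|_2^2\lesssim e^{-c_1N}.$$

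By (F1), $\gamma'\gamma'^\dagger\lesssim e^{-c_1N}\bar U_N$, and so $a(\gamma')\lesssim e^{-c_1N}$.

*Step 4: the main term.* The two projectors give

$$\|\gamma\|_\infty^2\lesssim e^{-N(h_\xi-2\delta)}.\tag{S6}$$

Let $\bar H=\bar U_N+\lambda^NJ^{\otimes N}$. By (F1), $\bar H\lesssim H_n$, so we may replace $H_n$ by $\bar H$ in Lemma S1. Because $\bar H$ and $\gamma$ are symmetric, we may then average $\Gamma$ over all permutations of the $N$ sites. After this, $\Gamma(I)\lesssim\omega$.

The map $X\mapsto\Gamma^\dagger(G\Pi_AX\Pi_AG)$ is now permutation covariant, and it increases traces by at most a polynomial factor. By (F1), up to a polynomial factor it is dominated in the completely positive order by a mixture of tensor powers of channels on $A$. Using $\Pi\le I$ and convexity in $Y_1$, we obtain

$$\operatorname{Tr}\gamma^\dagger\Gamma(\bar H^{-1})\gamma\lesssim\max_{L,\ q_\lambda(g)\le e^{h_\xi-c_0}}\|\bar H^{-1/2}(Lg)^{\otimes N}\|_2^2.$$

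Here tuples are regarded as row block matrices.

Again by (F1), $\|\bar H^{-1/2}x^{\otimes N}\|_2^2\lesssim p_\lambda(x)^N$ for all $x$. The logarithm of the left side is psh, so (F6) allows us to replace $p_\lambda$ by $\widehat p_\lambda$. The maximum above is thus $\lesssim e^{N(h_\xi-c_0)}$. Together with (S6), Lemma S1 yields $a(\gamma)\lesssim e^{-c_0N/4}$.

We conclude that $a^k\lesssim e^{-cnk}$ with $c=\min\{c_1,c_0/4\}$. Taking $k$th roots and letting $k\to\infty$ removes the polynomial factor, and with it all dependence on the memory dimensions. ∎

## S3. Achievability

### A. From blocks to protocols

Under tensor products of blocks, failures are subadditive, loads are submultiplicative, and leaks multiply.

We first construct blocks with small load. Since $C_E>0$, there is a basis of $A$ in which the states $\langle z|J|z\rangle$ are not all equal. By [24], there are $r_0>0$ and sets $\mathcal X$ of at least $e^{kr_0}$ basis strings that a POVM $(D_z)$ decodes with vanishing error. Fix a string $z_*$ and take

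$$\sigma=\frac1{|\mathcal X|}\sum_{z\in\mathcal X}|z\rangle\langle z|,\quad T=\sum_{z\in\mathcal X}|z\rangle\langle z|\otimes D_z^{1/2},\quad L_j=|z_*\rangle\langle j|,\quad \Xi_j=T\sigma^{1/2}L_j^\dagger,\tag{S7}$$

where $j$ runs over all basis strings. Then $\Theta=|z_*\rangle\langle z_*|\otimes I/|\mathcal X|$. These *charging blocks* have $\epsilon\to0$ and $\eta,b\le e^{-kr_0}$.

**Lemma S2.** *If there are blocks of lengths $k\to\infty$ with $\epsilon\to0$, $\eta\le\frac12$ and $b\le e^{-k\theta}$, then $K_{\rm c}\ge\theta$.*

**Proof.** Bob holds a qubit called the label. He implements his operations isometrically and sends everything he does not keep to Alice. If he rejects early, he announces it.

Say that the protocol is *at level $\nu$* if the following holds on no, in the branch with no rejection so far. The unnormalised state of the label and all channel environments is $(\nu|0\rangle\langle0|+|1\rangle\langle1|)\otimes\chi$ for some $\chi$, and Alice holds its purification. By Uhlmann's theorem, she can then split off a purification of the label alone.

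*Normal form of a block.* Adding a term with $\Xi_j=0$ makes $\sum_jL_j^\dagger L_j=I$. A unitary change of the index $j$ leaves at most $d_A^{2k}$ nonzero $L_j$, and dropping the other terms only decreases $\Theta$. So we may write (4) as $T\sigma^{1/2}=\Xi L$, with an isometry $L:A^k\to A^kF$ and $\dim F=d_A^{2k}$.

Put $\Delta=I-LL^\dagger$ and $r=\operatorname{Tr}\Delta>0$. Choose a state $\zeta$ with $\Theta\le\eta\,\zeta\otimes I$.

*One step.* Bob converts the label into a system $A^k\oplus A^kF\oplus A^k$ by the channel

$$|1\rangle\langle1|\mapsto\sigma\oplus0\oplus0,\qquad |0\rangle\langle0|\mapsto0\oplus\frac\Delta{2r}\oplus\frac\zeta2.$$

On no, Alice transforms her purification into the one with coefficient matrix

$$V=\begin{pmatrix}\sigma^{1/2}L^\dagger&0\\ \sqrt{\nu/(2r)}\,\Delta&0\\0&\sqrt{\nu/2}\,\zeta^{1/2}\end{pmatrix}.$$

Its columns are indexed by her system $A^k\otimes(F\oplus\mathbb C)$. The transformation is possible because $L^\dagger\Delta=0$, so that $VV^\dagger$ is Bob's marginal. She sends $A^k$ through the channels, and Bob receives $VJ^{\otimes k}V^\dagger$.

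Bob sets the new label to $1$ using the following Kraus operator on the first two summands:

$$T_1=c\,\big(\,T\quad\sqrt{2r/\nu}\;\Xi\Delta\,\big),\qquad c^{-2}=1+\frac{2r}\nu\|\Xi\Delta\|_\infty^2.$$

This is a contraction. On the columns $A^kF$,

$$T_1V=c(\Xi LL^\dagger+\Xi\Delta)=c\,\Xi,$$

and it vanishes on the remaining columns. The new environment therefore has state $c^2J_k^{1/2}\Theta J_k^{1/2}$ in this branch, up to transposition, where $J_k=J^{\otimes k}$.

For any $\nu'\le\nu/(2\eta)$, there is an effect $0\le T_0\le I$ on the third summand with

$$\tfrac\nu2\,\zeta^{1/2}T_0\,\zeta^{1/2}=\nu'c^2\Theta.$$

On this outcome Bob sets the label to $0$. On the remaining outcome he rejects. A copy of the label goes to Alice.

The environment states for labels $0$ and $1$ are exactly proportional, with ratio $\nu'$. Thus the protocol is at level $\nu'$, and the weight of label $1$ has been multiplied by $c^2b\le b$.

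On yes, with label $1$, Alice sends the canonical purification of $\sigma$. The label remains $1$ with probability $c^2(1-\epsilon)$.

*The whole protocol.* Start at level $1/k$, so that the label is $1$ with probability tending to one. Charging blocks have $\Xi\Delta=0$, so $c=1$ at any level. One charging block of length at most $C_0k$, for a constant $C_0$, raises the level to $\nu=k\,d_A^{3k}d_B^k$.

Now run the given block $\ell$ times at this level, and accept if the final label is $1$. Since $r\le d_A^{3k}$ and $\|\Xi\|_\infty^2\le\operatorname{Tr}\Theta\le d_B^k/2$, we have $c^{-2}\le1+1/k$. For fixed $\ell$, it follows that $a\to1$ and $\beta\le e^{-\ell k\theta}$. By (3), $K_{\rm c}\ge\ell\theta/(\ell+C_0)$ when $\theta>0$, and the other case is trivial. Let $\ell\to\infty$. ∎

### B. From envelopes to tests

**Lemma S3.** *Suppose that $\widehat\kappa_{\lambda,\xi}(v_\xi)=1$, and fix $\delta>0$. There are symmetric contractions $T_k$ with $\|T_kv_\xi^{\otimes k}\|_2\to1$ such that $Z_k=T_k(\xi^{1/2})^{\otimes k}$ satisfies*

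$$|\operatorname{Tr}Z_kg^{\otimes k}|^2\lesssim e^{4\delta k}q_\lambda(g)^k\quad\text{for all }g.$$

**Proof.** Write $v=v_\xi$ and $\phi=\min\{\|\cdot\|_2^2,\ e^{\delta-h_\xi}q_\lambda\}$. Any unit vector $v'$ near $v$ is mapped to $v$ by a unitary $O$ on the matrix space that is close to the identity. By (S1), $\phi\ge\kappa_{\lambda,\xi}\circ O$, so $\widehat\phi(v')=1$. Thus, for some $r>0$,

$$\widehat\phi(v+z)=1+|z|^2\qquad(z\perp v,\ |z|\le2r).$$

*A peak polynomial.* Identify $v^\perp$ with $\mathbb C^D$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ for $|z|\le r$ and is supported in $|z|<2r$. Apply (F7) with $\varphi(z)=k\log\widehat\phi(v+z)$. We get $y$ such that $\chi-y$ is entire and

$$\int|y|^2\,\widehat\phi(v+z)^{-k}(1+|z|^2)^{-2}\le C(1+r^2)^{-k}.\tag{S8}$$

Since $\widehat\phi(v+z)\le1+|z|^2$, this forces $\chi-y$ to be a polynomial of degree at most $k$. Let $\Phi(g)=\operatorname{Tr}Y^\dagger g^{\otimes k}$ be its homogenisation, with $Y$ symmetric.

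In the coordinate $z$, the uniform measure on directions has density proportional to $(1+|z|^2)^{-D-1}$. For a uniformly random unit $g$, (S8) therefore gives

$$\mathbb E\,|\Phi(g)-\langle v,g\rangle^k|^2=O\big((1+r^2)^{-k}\big),\qquad \mathbb E\,\frac{|\Phi(g)|^2}{\widehat\phi(g)^k}=O(1).$$

By (F3), the first estimate implies $\|Y-v^{\otimes k}\|_2\to0$. For the second, apply the submean inequality to $|\Phi|^2$ on balls around unit vectors. Choose a fixed radius so small that $\widehat\phi$ varies on each ball by a factor of at most $e^\delta$. This gives

$$|\Phi(g)|^2\le C_\delta\,e^{-k(h_\xi-2\delta)}q_\lambda(g)^k\quad\text{for all }g.\tag{S9}$$

*The test.* Let $\Pi$ project onto the eigenvalues of $YY^\dagger$ that are at least $e^{-k(S(\rho_\xi)+\delta)}$. Let $\Pi_A$ project onto the eigenvalues of $\xi^{\otimes k}$ that are at most $e^{-k(S(\xi)-\delta)}$. Set $T_k=\Pi\,\Pi_A$.

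Take a typical projector $\Pi'$ of $(v^\dagger v)^{\otimes k}$ with rank at most $e^{k(S(\rho_\xi)+\delta/2)}$. Then $\|Y(I-\Pi')\|_2\to0$ and $\|(I-\Pi)Y\Pi'\|_2^2\le e^{-k\delta/2}$. Hence $\|(I-\Pi)v^{\otimes k}\|_2\to0$. Together with (F4) for $\Pi_A$, this gives $\|T_kv^{\otimes k}\|_2\to1$.

Finally, $\Pi=C_1Y^\dagger$ for a symmetric $C_1$. Put $C_2=\Pi_A(\xi^{1/2})^{\otimes k}$. By the choice of projectors,

$$\operatorname{Tr}Z_kg^{\otimes k}=\operatorname{Tr}Y^\dagger C_2\,g^{\otimes k}C_1,\qquad \|C_1\|_\infty^2\|C_2\|_\infty^2\le e^{k(h_\xi+2\delta)}.$$

Expand $C_1$ and $C_2$ by (F3). For unitaries $u$ on $A$ and $u'$ on $AB$, the definition of $q_\lambda$ gives $q_\lambda(ugu')=q_\lambda(g)$. The claim now follows from (S9). ∎

### C. From tests to blocks

For an operator $Z$ on $(AB)^k$, define

$$\|Z\|_\lambda^2=\inf\max\{\eta,\ \lambda^kb\},$$

where the infimum is over decompositions $Z=\sum_j\Xi_jL_j$ as in (4).

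**Lemma S4.** *For each $\delta>0$ there is $C_\delta$ such that, for all $k$ and all symmetric $Z$,*

$$\|Z\|_\lambda^2\le C_\delta\,e^{\delta k}\max_{q_\lambda(g)\le1}|\operatorname{Tr}Zg^{\otimes k}|^2.$$

**Proof.** The function $\|\cdot\|_\lambda$ is finite and homogeneous. It is definite because $\|Z\|_2^2\le\operatorname{Tr}\Theta\le d_B^k\eta$. Its unit ball is convex: concatenate two decompositions, scaling both $\Xi_j$ and $L_j$ by the square root of the respective weight. So it is a norm. It is also invariant under permutations and submultiplicative under tensor products.

Identify a symmetric $Z$ with the polynomial $g\mapsto\operatorname{Tr}Zg^{\otimes k}$. Multiplication of polynomials is the symmetrised tensor product. Summing the norms over degrees and completing therefore gives a commutative unital Banach algebra, generated by the entries of $g$. Every point $g$ of their joint spectrum satisfies

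$$|\operatorname{Tr}Zg^{\otimes k}|\le\|Z\|_\lambda\quad\text{for all }k\text{ and all symmetric }Z.\tag{S10}$$

We claim that such a point has $q_\lambda(g)\le1$. The lemma then follows from (F8) with $\Omega=\{q_\lambda<e^\delta\}$.

Suppose instead that $\widehat p_\lambda(Lg)>1$ for some $L$. By (F6), $Lg$ lies outside the polynomial hull of $\{p_\lambda\le1\}$. Take high powers of a separating polynomial, and extract homogeneous components by averaging over phases. This yields $c>0$ and homogeneous polynomials $\Phi$ of arbitrarily large degree $k$ with

$$|\Phi|\le1\text{ on }\{p_\lambda\le1\},\qquad |\Phi(Lg)|\ge e^{ck}.$$

Write $\Phi(x)=\sum_{\mathbf j}\operatorname{Tr}\Xi_{\mathbf j}(x_{j_1}\otimes\cdots\otimes x_{j_k})$ with a symmetric coefficient tensor, and put $\Theta=\sum_{\mathbf j}\Xi_{\mathbf j}^\dagger\Xi_{\mathbf j}$.

For $U\in\mathcal U\cup\{\lambda J\}$ and $\|x\|_2=1$, we have $p_\lambda(U^{1/2}x)\le1$. Hence (F3) gives $\operatorname{Tr}\Theta U^{\otimes k}\lesssim1$, uniformly in $U$. In particular, $\lambda^kb\lesssim1$.

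Since $\Theta$ is symmetric, (F1) extends the bound to $\operatorname{Tr}\Theta X\lesssim1$ for all $X\ge0$ with $\operatorname{Tr}_{B^k}X=I$. By semidefinite programming duality, the maximum over such $X$ is $\eta$.

The symmetric operator $Z=\sum_{\mathbf j}\Xi_{\mathbf j}(L_{j_1}\otimes\cdots\otimes L_{j_k})$ thus has $\|Z\|_\lambda\lesssim1$. But $|\operatorname{Tr}Zg^{\otimes k}|=|\Phi(Lg)|\ge e^{ck}$, contradicting (S10). ∎

**Proof of Proposition 4.** We may assume $\lambda>1$. For small $\delta>0$, Lemmas S3 and S4 give blocks of every large length $k$ with

$$\epsilon\to0,\qquad \eta\le e^{6\delta k},\qquad b\le e^{6\delta k}\lambda^{-k}.$$

Tensor each with a charging block of length $\lceil7\delta k/r_0\rceil$, which brings the load below $\frac12$. Lemma S2 gives

$$K_{\rm c}\ge\frac{\log\lambda-6\delta}{1+7\delta/r_0}.$$

Let $\delta\to0$. ∎

## S4. Proof of Theorem 1

Propositions 4 and 5 give $K=K_{\rm c}$. This number is positive because some two inputs have different outputs. It is finite because $J$ lies between positive multiples $c_-I$ and $c_+I$. Indeed, $\mathcal V_n^0(I)=\mathcal V_n^1(I)$ then implies $\beta\ge(c_-/c_+)^na$.

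**Achievability.** Send the message in $\lceil nR/(C_E-\delta)\rceil$ uses, with an entanglement-assisted code of vanishing maximal error [5]. Bob feeds back his guess. Use the remaining time to confirm it, with Bob abstaining unless he accepts.

Then $\pi_n\to1$, and the probability of an undetected error is at most $\beta$. Letting $\delta\to0$ gives the exponent $K(1-R/C_E)$. Restarting after each abstention gives a variable-length code with expected length $n(1+o(1))$ and the same exponent.

**Converse.** Consider codes with $\liminf_n\pi_n>0$ and $\bar\varepsilon_n\le e^{-nE}$ for some $E>0$. Put $t=\lfloor nR/(C_E+\delta)\rfloor$. Let $\rho_m$ be Bob's state after $t$ rounds given message $m$, multiplied by its prior, and let $\rho=\sum_m\rho_m$. For independent uniform signs $s_m$, the standard hashing estimate [25] gives

$$\mathbb E\Big\|\sum_ms_m\rho_m\Big\|_1\le\mathbb E\Big\|\sum_ms_m\rho^{-1/4}\rho_m\rho^{-1/4}\Big\|_2\le\Big(\sum_m\operatorname{Tr}\rho_m\rho^{-1/2}\rho_m\rho^{-1/2}\Big)^{1/2}.$$

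The last sum is the success probability of the pretty-good measurement. It tends to zero, because every quantum-feedback code of rate at least $C_E+\delta$ has vanishing success probability [7].

We can therefore split the messages into two classes whose subnormalised states satisfy $\|\rho_+-\rho_-\|_1\to0$. Each class has probability tending to $\frac12$. Name them so that the joint probability of class $+$ and correct decoding stays bounded away from zero.

Purify the corresponding joint states of Alice and Bob as $\psi_\pm$, giving Alice the message and every system that Bob does not hold. By Uhlmann's theorem, an operation on her side takes $\psi_-$ to a vector within $o(1)$ of $\psi_+$.

Define a confirmation protocol that starts from $\psi_-$, normalised. On no, Alice continues the code. On yes, she first applies the Uhlmann operation and then continues. Bob accepts if he finally names a message in class $+$.

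This protocol has length $n-t$, with $\liminf a>0$ and $\beta\le(2+o(1))e^{-nE}$. Proposition 5 forces

$$E\le K\Big(1-\frac R{C_E+\delta}\Big).$$

Let $\delta\to0$.

For a variable-length code, abstain if Bob has not stopped by time $\lceil(1+\delta)n\rceil$. By Markov's inequality, the conclusive probability is at least $\delta/(1+\delta)$. The preceding argument gives $E\le K(1+\delta-R/C_E)$ for every $\delta>0$.

**Singular $J$.** Let Alice and Bob share a maximally entangled state. On no, Alice sends her half, so Bob holds $J/d_A$. On yes, she sends an independent maximally mixed input, so Bob holds a full-rank state.

The projector onto $\ker J$ never clicks on no, and it clicks with positive probability on yes. Repeating this test and accepting on any click gives $\beta=0$ and $a\to1$. The two-phase code above then has no undetected errors. ∎

## S5. Consequences

### A. Proof of Corollary 2

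Enumerate a computable dense set of confirmation protocols, over all lengths and dimensions. By (3), they give computable lower bounds whose supremum is $K$.

For upper bounds, recall that upper semicomputability is preserved by infima over enumerable families, maxima over computably compact sets, integration over the circle, and increasing computable functions. The infimum in an envelope may be restricted to polynomials $x+f$, where $f(0)=0$ and $f$ has complex rational coefficients.

Hence $p_\lambda$, $\widehat p_\lambda$, $q_\lambda$ and $\max_\xi\widehat\kappa_{\lambda,\xi}(v_\xi)$ are upper semicomputable. The last quantity is below $1$ exactly when $\lambda$ is not feasible. We can thus enumerate the infeasible rational $\lambda$. By Proposition 5 and (2), their logarithms are upper bounds on $K$ with infimum $K$.

Run both enumerations until the bounds differ by less than the prescribed accuracy. ∎

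### B. Proof of Corollary 3

Put $s=1-|\langle\psi_0|\psi_1\rangle|^2\in(0,1)$. Both relative entropies equal $s\log(1/p)+O(1)$ as $p\to0$. We combine two blocks.

*A block with no failure.* There are vectors $e_z$ with $\|e_z\|^2=1/s$ and $\sum_z|e_z\rangle\langle\psi_z^\perp|=I$. Take $\sigma=|0\rangle\langle0|$, $T=I$, and

$$L_z=\tfrac1{\sqrt2}|z\rangle\langle0|,\qquad \Xi_z=\sqrt2\,|0\rangle\langle z|\otimes|e_z\rangle\langle\psi_z^\perp|.$$

Then $\Theta=\frac2s\sum_z|z\rangle\langle z|\otimes\psi_z^\perp$. This block has length one, $\epsilon=0$, $\eta=4/s$ and $b=4p/s$.

*A charging block with small leak.* As $\delta\to0$, we have $S((1-\delta)\psi_0+\delta\psi_1)/\delta\to\infty$. We can therefore fix $\delta\in(0,\frac12)$ and $r$ such that

$$r<S\big((1-\delta)\psi_0+\delta\psi_1\big),\qquad y:=\frac r{\log(4/s)}>\frac{2\delta s}{1-s}.$$

For all small $p$, there are codes of rate $r$ with vanishing error whose codewords have a fraction $\delta+o(1)$ of ones [24]. Let $\Pi$ project onto the strings in the basis $\{\psi_1,\psi_1^\perp\}$ with at least $k(1-2\delta)s$ factors $\psi_1^\perp$. For $p<\delta$, every codeword passes $\Pi$ with probability tending to one.

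In (S7), take $z_*=1^k$ and replace $D_z^{1/2}$ by $D_z^{1/2}\Pi$. The resulting block has

$$\epsilon\to0,\qquad \eta\le e^{-kr},\qquad b\le\operatorname{Tr}\Pi\rho_1^{\otimes k}\le2^kp^{k(1-2\delta)s}.$$

Tensor it with $\lfloor yk\rfloor-1$ copies of the first block. The total load is at most $s/4$, so Lemma S2 gives

$$K(\mathcal N_p)\ge\frac{(1-2\delta)s+y}{1+y}\,\log\frac1p-O(1).$$

By the choice of $y$, the coefficient of $\log(1/p)$ is strictly larger than $s$. ∎
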